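# Max-Quantile Grouped Bandits at Every Group Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many arm pulls are needed to select, among $K$ groups of $N$ arms, the group whose mean rewards have the highest $(1-\alpha)$-quantile, with slack $\epsilon$ in the quantile level and $\Delta$ in its value. We prove a worst-case lower bound and match it to within a universal constant, simultaneously in $K,N,\alpha,\epsilon,\Delta$ and the error probability $\delta$. A new rate appears between the exact finite-arm problem and the infinite-arm problem. For example, comparing medians with $\epsilon=N^{-1/2}$ and $\delta=1/N$ takes $\Theta(KN\Delta^{-2}\log\log N)$ pulls. Letting $N\to\infty$ closes every logarithmic gap in the worst-case bounds of Lau, Ling, Shrivastava and Scarlett. We also show that their two-step algorithm cannot attain the optimal rate with any choice of its finite-arm subroutine.

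## 1 Introduction

Many pure exploration problems ask for a good population of arms rather than a single good arm. Lau et al. (2022) formalized one such problem: each of $K$ groups supplies arms from an unknown reservoir, and the learner must find the reservoir with the highest $(1-\alpha)$-quantile. Their algorithm draws finitely many arms per group and passes them to a finite-arm subroutine. For $\delta<\epsilon$, it uses
$$O\Big(\frac{K}{\epsilon^2\Delta^2}\Big(\log^2\frac K\delta+\log\frac K\delta\,\log\log\frac1\Delta\Big)\Big)\tag{1}$$
pulls, against their lower bound of $\Omega(K/(\epsilon^2\Delta^2))$ for medians. The subroutine has no slack in the quantile level. On groups of size $N$, its worst-case guarantee is $O\big(\frac{KN}{\Delta^2}\log(\frac{KN}{\delta}\log\frac1\Delta)\big)$.

In this paper, we determine how far both guarantees can be improved by treating them as two ends of one problem, with arbitrary group size and quantile slack. The middle range is natural in its own right. A population may be small enough that every member can be tested, yet too large for every member to be classified reliably.

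We review the closest literature first, and then state the problem and results.

### 1.1 Related Work

**Finite-arm settings.** For $N=1$, the optimal number of pulls is $\Theta(K\Delta^{-2}\log\frac1\delta)$ (Mannor and Tsitsiklis, 2004; Even-Dar et al., 2006). Wang and Scarlett (2021) scored each group by its worst arm, and proposed quantiles as an extension.

**Infinite-arm settings.** Lee and Valiant (2021) studied an infinite population of coins whose biases avoid $(\frac12-\Delta,\frac12+\Delta)$. They showed that estimating the fraction $\rho\le\frac12$ of positive coins takes $\Theta(\frac{\rho}{\epsilon^2\Delta^2}\log\frac1\delta)$ flips. Our lower bound in the limit $N\to\infty$ is essentially theirs, with a different proof. Our upper bound needs neither a known threshold nor a gap around it. The quantile estimator of Gong and Sellke (2023) also needs neither, but applying it to every group costs a factor $\log\frac1\epsilon\log\frac K\delta$ in place of $\log\frac1\delta$.

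**Computing with noise.** Deciding whether $N$ noisy bits contain at least $k\le N/2$ ones takes $\Theta(N\log\frac k\delta)$ queries (Feige et al., 1994). The leading constant is also known (Wang et al., 2024; Gu et al., 2025). These results allow no slack in $k$. Huang et al. (2022) allow rank slack in selection with noisy comparisons. Their bounds match when a sublinear sample suffices, and they point out a gap beyond that range. We are not aware of earlier tight bounds covering the corresponding range for noisy bits or for arms.

## 2 Problem Setup and Contributions

**Arms and groups.** There are $K\ge2$ disjoint groups of $N$ arms. Each pull of an arm returns an independent reward with an unknown mean. Let $q_G(r)$ be the $r$-th smallest mean in group $G$, so that its quantile function is $F_G^{-1}(p)=q_G(\lceil pN\rceil)$. Throughout, we assume
$$\alpha\in(0,1),\qquad 0\le\epsilon\le\tfrac12\min\{\alpha,1-\alpha\},\qquad \Delta,\delta\in(0,\tfrac18].$$

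**Success criterion.** Following Lau et al. (2022), an algorithm is *$\delta$-correct* if, on every instance, with probability at least $1-\delta$ its output satisfies
$$F_{\widehat G}^{-1}(1-\alpha+\epsilon)\ge\max_G F_G^{-1}(1-\alpha-\epsilon)-\Delta.\tag{2}$$
We write $T$ for the total number of pulls. In the *infinite-arm* problem, $F_G$ is an arbitrary distribution on $[0,1]$. The learner may then request, at no cost, new arms with means drawn independently from $F_G$.

**Complexity parameters.** Let $r_\pm=\lceil(1-\alpha\pm\epsilon)N\rceil$, and define
$$g=r_+-r_-+1,\qquad v=\min\{r_+,\,N+1-r_-\},\qquad L=\log\tfrac1\delta.$$
Then $g\asymp1+\epsilon N$, $v\asymp1+\alpha(1-\alpha)N$, and $1\le g\le v$. All implied constants, as well as $c,C>0$, are universal.

**Summary of contributions.**

- We show that the minimax value of $\mathbb E[T]$ is $\Theta(\Phi/\Delta^2)$ (Theorems 2 and 3), where
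$$\boxed{\ \Phi=KN\log\Big(1+\frac{v\min\{L,g\}}{g^2}\Big)+\frac{(Kr_++N)L}{g}.\ }\tag{3}$$
- When $\alpha$ is bounded away from one, we attain this rate with a deterministic bound on $T$ (Theorem 1).
- For infinite groups, we obtain the minimax rate $\Theta\big(\frac{K\alpha(1-\alpha)}{\epsilon^2\Delta^2}\log\frac1\delta\big)$ (Corollary 1).
- We give an instance on which the two-step algorithm of Lau et al. exceeds that rate by a factor $\Omega(\log\log\frac1\delta)$, whatever subroutine it uses (Corollary 2).

For medians, (3) has four regimes:

| Group size | Order of $\Phi/K$ |
|---|---|
| $N\le1/\epsilon$ | $N\log N+NL$ |
| $1/\epsilon\le N\le L/\epsilon$ | $N\log(1/\epsilon)+L/\epsilon$ |
| $L/\epsilon\le N\le L/\epsilon^2$ | $N\log\big(1+L/(N\epsilon^2)\big)$ |
| $N\ge L/\epsilon^2$ | $L/\epsilon^2$ |

## 3 Algorithm and Upper Bound

Our algorithms need only the following condition. In particular, the rewards need not come from a parametric family.

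**Assumption 1.** Every arm has its mean in $[0,1]$ and has $1$-sub-Gaussian rewards.

### 3.1 Description of the Algorithm

The basic step counts coins without classifying each one reliably. Call a coin *light* if its heads probability is at most $\frac14$, and *heavy* if it is at least $\frac34$. Given integers $0\le a<b\le N$, a set of $N$ coins is *sparse* if at most $a$ of them are not light. It is *dense* if at least $b$ of them are heavy.

**Lemma 1 (Counting Test).** *Let $d=b-a$ and $y\ge y'\ge1$. There is a test that errs with probability at most $e^{-y}$ on sparse inputs and at most $e^{-y'}$ on dense inputs, and always uses $O(B)$ flips, where*
$$B=N\log\Big(1+\frac{b\min\{y,d\}}{d^2}\Big)+\frac{by+Ny'}{d}.$$

The proof is in Appendix A. When $y$ is small, the test misclassifies far more than $d$ coins and corrects for this in the total count. The correction requires known error rates, which we arrange with a Bernoulli factory of Holtz et al. (2011).

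To pass from coins to groups, write $q_G[\theta]=q_G(r_-+\lfloor\theta(g-1)\rfloor)$ for $\theta\in[0,1]$. Criterion (2) then reads $q_{\widehat G}[1]\ge\max_Gq_G[0]-\Delta$. Define
$$\Psi(y)=N\log\Big(1+\frac{v\min\{y,g\}}{g^2}\Big),\qquad f(y)=\Psi(y)+\frac{Ny}g,\qquad f_0(y)=\Psi(y)+\frac{r_+y}g.$$

**Lemma 2 (Group Subroutines).** *Let $0\le\theta<\theta'\le1$, $\tau\in\mathbb R$, $w\in(0,1]$ and $y\ge1$, and put $S=w^{-2}(\theta'-\theta)^{-2}$. Say that $G$ is "above" if $q_G[\theta]\ge\tau+w$, and "below" if $q_G[\theta']\le\tau$. The following procedures exist, with deterministic budgets.*

1. *`Test` errs with probability at most $e^{-y}$ in either case, and uses $O(Sf(y))$ pulls.*
2. *`Screen` errs with probability at most $e^{-y}$ if $G$ is above, and at most $1/e$ if $G$ is below. It uses $O(Sf_0(y))$ pulls.*
3. *`Estimate` returns $\hat q\in[q_G[\theta]-w,\ q_G[\theta']]$ with probability at least $1-e^{-y}$, and uses $O(Sf(y))$ pulls.*

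We call $y$ the *level* of the procedure. Algorithm 1 uses `Estimate` within the median elimination scheme of Even-Dar et al. (2006), spending part of each slack in every round.

> **Algorithm 1 (Elimination).** Input: $(\theta,\theta',w,y)$ with $\theta'-\theta\ge\frac14$.
>
> Set $\xi_j=\frac1{19}(\frac{19}{20})^j$, $\theta_0=\theta$, and $\theta_j=\theta_{j-1}+\xi_j(\theta'-\theta)$.
>
> For $j=1,2,\dots$, while the number $K_j$ of remaining groups exceeds one:
> 1. Run `Estimate` on each remaining group with parameters $(\theta_{j-1},\theta_j,\xi_jw,y+2j)$.
> 2. Keep the $\lceil K_j/2\rceil$ groups with the largest estimates.
>
> Return the last group.

### 3.2 Correctness and Number of Arm Pulls

**Theorem 1.** *Under Assumption 1, Algorithm 1 always uses $O(Kf(y)/w^2)$ pulls. With probability at least $1-e^{-y}$, its output satisfies $q_{\widehat G}[\theta']\ge\max_Gq_G[\theta]-w$. In particular, with input $(0,1,\Delta,L)$ it is $\delta$-correct and uses $O(Kf(L)/\Delta^2)$ pulls.*

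Since $r_+\ge(1-\alpha)N$, this is $O(\Phi/\Delta^2)$ whenever $\alpha$ is bounded away from one.

### 3.3 Further Improvement for Low Quantiles

When $r_+\ll N$, a group can be ruled out by finding a few poor arms and checking only those. Algorithm 2 exploits this through the guess-and-verify strategy of Karnin (2016).

> **Algorithm 2 (Guess and Verify).** Set $w=\Delta/4$. For attempts $i=1,2,\dots$:
> 1. Obtain $\widehat G$ from Algorithm 1 with input $(\frac14,\frac12,w,4)$. Obtain $\hat q$ by running `Estimate` on $\widehat G$ with $(\frac12,\frac34,w,4)$.
> 2. Run `Test` at level $L+i$ to distinguish $q_{\widehat G}[\frac34]\ge\hat q$ from $q_{\widehat G}[1]\le\hat q-w$. Abandon the attempt if it answers "below".
> 3. For each $G$, repeat `Screen` to distinguish $q_G[0]\ge\hat q+3w$ from $q_G[\frac14]\le\hat q+2w$, until it answers "below". Use level $L+i+j$ in repetition $j$. Abandon the attempt if this step would exceed $CiKf_0(L)/\Delta^2$ pulls in total.
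> 4. Return $\widehat G$.

**Theorem 2.** *Under Assumption 1, for a sufficiently large constant $C$, Algorithm 2 is $\delta$-correct and satisfies $\mathbb E[T]=O(\Phi/\Delta^2)$.*

Lemma 2 and both theorems are proved in Appendix B.

## 4 Lower Bounds

Our main result is that no term of (3) can be improved.

**Theorem 3 (Worst-Case Lower Bound).** *For all parameters as in Section 2, and every algorithm that is $\delta$-correct on Bernoulli instances, there is a Bernoulli instance on which $\mathbb E[T]\ge c\,\Phi/\Delta^2$.*

The proof is in Appendix C. The second term of (3) comes from a standard change of measure. The first term rests on two ideas.

- **Masking.** With $h$ pulls per arm, about $V=ve^{-O(h\Delta^2)}$ arms of the rarer type remain indistinguishable from the common type. If $V\gg g$, fluctuations in this number conceal a change of $g$ arms with probability $e^{-O(1+g^2/V)}$. Hence $V$ must be driven down to $O(g^2/\min\{L,g\})$. Our reduction to a non-adaptive experiment adapts the revealing arguments of Feige et al. (1994) and Gu et al. (2025).
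- **Cloning.** A large group may consist of many copies of each arm of a smaller group. This turns a linear lower bound for the smaller group into the correct sublinear bound for the larger one.

For fixed $\alpha$, Theorem 3 shows that the factor $\log(N/\delta)$ in the finite-arm bound of Lau et al. is necessary in the worst case. Theorem 1 shows that its $\log K$ and $\log\log\frac1\Delta$ terms are not.

The theorems also put one of their observations in context: they found that shifting individual arms gives only a $1/\epsilon$ dependence. For medians and each fixed $N\ge1/\epsilon$, that dependence is correct as $\delta\to0$. The $1/\epsilon^2$ dependence arises when $N\to\infty$ first, so the two limits do not commute.

**Corollary 1 (Infinite Groups).** *For $\epsilon>0$, the minimax expected number of pulls in the infinite-arm problem is*
$$\Theta\Big(\frac{K\alpha(1-\alpha)}{\epsilon^2\Delta^2}\log\frac1\delta\Big).$$
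*The upper bound holds with a deterministic budget.*

This improves (1) by passing part of the quantile slack to the finite-arm subroutine. The next result shows that improving the slack-free subroutine would not have sufficed.

**Corollary 2 (Limit of the Original Two-Step Algorithm).** *Let $K=2$, $\alpha=\frac12$ and $\epsilon>0$, and let both reservoirs be uniform on the Bernoulli means $\frac12\pm2\Delta$. As in Lau et al. (2022, Algorithm 1), request $N=\lceil\frac1{2\epsilon^2}\log\frac4\delta\rceil$ arms per group. Then run any finite-arm subroutine that is $\delta$-correct with zero quantile slack. For $\delta$ below a universal constant,*
$$\mathbb E[T]\ge\frac{c}{\epsilon^2\Delta^2}\log\frac1\delta\,\log\log\frac1\delta.$$

Both corollaries are proved in Appendix D.

## 5 Conclusion

We have determined the worst-case expected number of pulls for max-quantile grouped bandits, up to a universal constant, at every group size. The formula joins exact noisy counting to sampling from an infinite population, and identifies the rates between them. We have not determined whether (3) is attainable with a deterministic budget as $\alpha\to1$, and we have not optimized the constants.

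## Appendix A. Proof of Lemma 1 (Counting Test)

Multiplying $y$ and $y'$ by a constant changes $B$ by at most that factor, so error bounds of $Ce^{-y}$ and $Ce^{-y'}$ suffice. The test answers "dense" whenever its budget runs out. We therefore need to bound the number of flips only on sparse inputs, and only with probability $1-Ce^{-y}$.

### A.1 Two Tools

**Walks.** Fix integers $k\ge1$ and $h\ge4k$. A *walk* flips a coin until tails lead heads by $k$, or until $h$ flips have been made. The coin is *marked* if tails never lead by $k$. By monotone coupling, the marking probability is nondecreasing in the heads probability. We use the following facts.

- A heavy coin is unmarked with probability at most $3^{-k}$, by the gambler's ruin formula.
- A light coin survives $j\ge4k$ flips with probability at most $e^{-(j/2-k)^2/(2j)}\le e^{-j/32}$, by Hoeffding's inequality. It is thus marked with probability at most $e^{-h/32}$.
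- The length $Z$ of a light coin's walk satisfies $\mathbb EZ\le2k$, by Wald's identity. The preceding tail bound gives $\mathbb Ee^{(Z-4k)/64}\le C$.

By the last fact and Chernoff's method, walks on all coins of a sparse input use at most
$$C(Nk+y)+bh\tag{4}$$
flips, with probability at least $1-e^{-y}$.

**Calibration.** Holtz et al. (2011, Theorem 8) prove the following. Suppose that $\psi:[0,1]\to(0,1)$ belongs to $C^s[0,1]$ for a non-integer $s>0$. Then a $\psi(p)$-coin can be simulated exactly from fair bits and a random number $X$ of flips of an unknown $p$-coin. Moreover, uniformly in $p\in[0,1]$,
$$\mathbb P(X>n)=O\big(\max\{\sqrt{p(1-p)/n},\,1/n\}^s\big).$$

Fix a smooth nondecreasing $\psi$ that equals $\frac14$ on $[0,\frac14]$ and $\frac34$ on $[\frac34,1]$. Taking $s=7/2$ gives $\mathbb EX\le C_0$ for all $p$. We call the simulated flip *calibrated*.

Let $p_0$ and $p_1$ be the marking probabilities at heads probabilities exactly $\frac14$ and $\frac34$. These are known functions of $(k,h)$. With calibrated flips, light coins are marked with probability exactly $p_0$, and heavy coins with probability exactly $p_1$. All other coins lie in between.

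### A.2 The Three Cases

**Case (i): $y\ge d/16$.** Use the original coins. Take the least $k$, and then the least $h\ge4k$, such that
$$b3^{-k}\le\frac d{2e}e^{-2y'/d},\qquad Ne^{-h/32}\le\frac d{2e}e^{-2y/d}.$$
Run a walk on every coin, and answer "dense" if at least $a+d/2$ coins are marked.

A sum of independent indicators with mean at most $\lambda$ reaches $x$ with probability at most $(e\lambda/x)^x$. An error on a sparse input requires at least $d/2$ marked light coins, which has probability at most $e^{-y}$. An error on a dense input requires at least $d/2$ misses among $b$ fixed heavy coins, which has probability at most $e^{-y'}$.

We have $k=O(\log(1+b/d)+y'/d)$ and $h=O(k+\log(N/b)+y/d)$. Since $b\log(N/b)\le N$ and $d\le b$, the bound (4) is $O(Nk+by/d)=O(B)$.

**Case (ii): $d^2/b\le y<d/16$.** Put $\lambda=d^2/(256y)\le b/256$. Take the least $k$, and then the least $h\ge4k$, with $b3^{-k}\le\lambda$ and $Ne^{-h/32}\le\lambda$. Then
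$$k=O(\log(1+by/d^2)),\qquad bh=O(Nk),\qquad p_1-p_0\ge\tfrac34.$$

Let $\eta=d/(8Nk+4bh)$ and $m=\lceil C_0/\eta\rceil=O(Nk/d)$. Run a walk on every coin using calibrated flips. If a calibrated flip is unfinished after $m$ original flips, count it as tails. By Markov's inequality, this lowers each heads probability by at most $\eta$.

Let $p_0'$ and $p_1'$ be the marking probabilities at $\frac14-\eta$ and $\frac34-\eta$. Coupling the walks flip by flip gives $p_0-p_0'\le2k\eta$ and $p_1-p_1'\le h\eta$.

On sparse inputs, the number of marks is stochastically at most $W$, and on dense inputs it is stochastically at least $W'$. Here
$$W=\mathrm{Bin}(a,p_1)+\mathrm{Bin}(N-a,p_0),\qquad W'=\mathrm{Bin}(b,p_1')+\mathrm{Bin}(N-b,p_0'),$$
with independent summands. Both variances are at most $2\lambda+d/4$, and
$$\mathbb EW'-\mathbb EW\ge d(p_1-p_0)-\eta(2Nk+bh)\ge d/2.$$
Answer "dense" if the number of marks exceeds $\mathbb EW+d/4$. By Bernstein's inequality and $d\ge16y$, each error probability is at most
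$$\exp\Big(-\frac{d^2}{64\lambda+32d/3}\Big)\le e^{-y}.$$

By (4), a sparse input needs at most $B_0=O(Nk)$ calibrated flips, except with probability $e^{-y}$. Each costs $X\le m$ original flips, with conditional mean at most $C_0$. Hence $\mathbb E[e^{X/m}\mid\text{past}]\le e^{2C_0/m}$. Except with a further probability $e^{-y}$, the total cost is therefore at most $2C_0B_0+my=O(Nk)=O(B)$.

**Case (iii): $y<\min\{d/16,d^2/b\}$.** Take $k=1$ and $h=\lceil32\log(6N/b)\rceil$, so that $p_1\ge\frac23$ and $p_0\le b/(6N)$. Draw $n=\lceil320Nb/d^2\rceil$ coins uniformly with replacement. Run a walk on each, using untruncated calibrated flips.

Put $\pi_s=p_0+(p_1-p_0)s/N$. The marks are i.i.d., with mean at most $\pi_a$ on sparse inputs and at least $\pi_b$ on dense inputs. We have $\pi_b-\pi_a\ge d/(2N)$ and $\pi_b\le2b/N$. By stochastic domination and Chebyshev's inequality, thresholding at the midpoint errs with probability at most $\frac1{10}$.

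On a sparse input, each draw costs at most $C_0(2+bh/N)=O(1)$ original flips in expectation. By Markov's inequality, imposing a budget of $O(n)$ leaves an error probability of at most $\frac15$. A majority vote over $O(y)$ repetitions has error at most $e^{-y}$. It costs $O(Nby/d^2)$ flips, which is $O(B)$ because $by/d^2<1$. ∎

## Appendix B. Proofs of the Upper Bounds

By concavity of the logarithm and $v\ge g$, for all $s,y\ge1$ we have
$$f(sy)\le sf(y),\qquad f_0(sy)\le sf_0(y),\qquad N/g\le2\Psi(1).\tag{5}$$

### B.1 Proof of Lemma 2 (Group Subroutines)

Let $r\le r'$ be the ranks corresponding to $\theta$ and $\theta'$, and put $d=r'-r+1$. Since $d\ge\max\{1,(\theta'-\theta)(g-1)\}$, we have $(\theta'-\theta)g/2\le d\le g$.

Turn each arm into a coin by comparing the average of $\lceil12/w^2\rceil$ fresh pulls with $\tau+w/2$. For a mean outside $(\tau,\tau+w)$, the comparison is wrong with probability at most $e^{-3/2}<\frac14$. Orient the coins as follows.

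- If $v=r_+$, let heads mean a small average. Then "above" implies sparse and "below" implies dense, with $(a,b)=(r-1,r')$.
- Otherwise, let heads mean a large average. Then "below" implies sparse and "above" implies dense, with $(a,b)=(N-r',N-r+1)$.

In both cases $b\le v$, so Lemma 1 uses $O\big(S[\Psi(y)+(vy+Ny')/g]\big)$ pulls. Taking $y'=y$ gives `Test`.

In the first orientation, taking $y'=1$ gives `Screen`, by (5). In the second orientation $r_+>N/2$, so $f\le2f_0$ and `Test` itself serves as `Screen`.

For `Estimate`, maintain an interval $[x,x']$, initially $[0,1]$. Run `Test` with width $s=(x'-x)/3$ and threshold $\tau=x+s$. On "above", increase $x$ by $s$. On "below", decrease $x'$ by $s$. Stop when $x'-x\le w$, and return $x$.

Unless some test errs, the inequalities $x\le q_G[\theta']$ and $q_G[\theta]\le x'$ are preserved, and they imply the claimed guarantee. Run the $j$-th test from the end at level $y+j$, so that the error probabilities sum to at most $e^{-y}$. That test has width at least $(3/2)^{j-1}w/3$. By (5), the costs sum to $O(Sf(y))$. ∎

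### B.2 Proof of Theorem 1 (Elimination)

Let $G_j$ maximize $q_G[\theta_{j-1}]$ among the groups entering round $j$. By Markov's inequality, with probability at least $1-3e^{-y-2j}$, its estimate is valid and fewer than $K_j/2$ estimates are invalid.

On this event, either $G_j$ survives, or some survivor $G$ has a valid estimate at least as large as that of $G_j$. In both cases, some survivor satisfies
$$q_G[\theta_j]\ge q_{G_j}[\theta_{j-1}]-\xi_jw.$$
Correctness follows from $\sum_j\xi_j=1$ and $\sum_j3e^{-2j}<1$.

Every executed round has $K_j\le4K2^{-j}$. By Lemma 2 and (5), the total cost is $O(Kf(y)w^{-2})\sum_jj2^{-j}\xi_j^{-4}$. The series converges because $(20/19)^4<2$. ∎

### B.3 Proof of Theorem 2 (Guess and Verify)

**Correctness.** Let $G^*$ maximize $q_G[0]$, and condition on Step 1 of attempt $i$. If $\widehat G$ violates (2), then either $q_{\widehat G}[1]\le\hat q-w$ or $q_{G^*}[0]\ge\hat q+3w$.

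In the first case, Step 2 is passed with probability at most $e^{-L-i}$. In the second, $G^*$ passes Step 3 with probability at most $\sum_{j\ge1}e^{-L-i-j}\le e^{-L-i}$. Summing over $i$ bounds the error probability by $\delta$.

**Number of pulls.** With probability at least $1-2e^{-4}$, Step 1 yields
$$q_{\widehat G}[\tfrac34]\ge\hat q,\qquad\max_Gq_G[\tfrac14]\le\hat q+2w.$$
On this event, Step 2 fails with probability at most $\delta/e$, and every group is "below" in Step 3. Without its cap, Step 3 would have expected cost
$$O\Big(\frac{Kf_0(L)}{\Delta^2}\sum_{j\ge1}(i+j)e^{-(j-1)}\Big)=O\Big(\frac{iKf_0(L)}{\Delta^2}\Big).$$
For large $C$, it exceeds the cap with probability at most $\frac1{10}$. Each attempt therefore returns with probability at least $\frac34$.

Attempt $i$ always costs $O\big(i[Kf(1)+f(L)+Kf_0(L)]/\Delta^2\big)$, which is $O(i\Phi/\Delta^2)$ by (5). Summing with weights $4^{-(i-1)}$ completes the proof. ∎

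## Appendix C. Proof of Theorem 3 (Worst-Case Lower Bound)

### C.1 The Single-Group Problem

Call a Bernoulli arm *low* if its mean is $\frac12-2\Delta$, and *high* if its mean is $\frac12+2\Delta$. The KL divergence between these laws, in either direction, is at most $\kappa:=64\Delta^2$. We name one of them type 1 and the other type 0.

Given $n$ arms, let $\mathbb P_u$ denote probability when a uniformly random set of $u$ arms has type 1. An *$(n,u,u')$-test with budget $t$* makes at most $t$ pulls. It accepts with probability at least $\frac14$ under $\mathbb P_u$, and at most $\delta$ under $\mathbb P_{u'}$. The *shrinking type* is the one with fewer arms under $u'$ than under $u$.

**Lemma 3.** *Consider such a test, with $a=\min\{u,u'\}$, $b=\max\{u,u'\}$ and $d=b-a\ge1$. There is a universal $n_0\ge14$ for which the following hold.*

1. *If the shrinking type has $m$ arms under $u$, then $\kappa t\ge cmL/d$.*
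2. *If $n\ge n_0$ and $b\le\frac78n$, then $\kappa t\ge cn\big[\log\frac{(a+1)\min\{L,d\}}{d^2}-C\big]$.*
3. *If $n\ge n_0$, $b\le\frac78n$, $b\le6(a+1)$ and $d^2\le9bL$, then $\kappa t\ge cn$.*

We first deduce the theorem, and prove this lemma in Appendices C.3 and C.4.

### C.2 Proof for $K$ Groups

Let $\bar T$ be the supremum of $\mathbb E[T]$ over Bernoulli instances. We may assume that it is finite.

**Reduction to a test.** From $n$ input arms, form a group of $N$ arms by making $z$ copies of each and adding $N-zn$ simulated type-0 arms. A pull of a copy is answered by a fresh pull of the original. Suppose that the group has at least $r_+$ low arms under $u$, and fewer than $r_-$ under $u'$. We claim that there is an $(n,u,u')$-test with budget $8\bar T/K$.

Generate all $K$ groups independently in this way under $u$. At least $K-1$ groups are returned with probability at most $\frac12$ each. One of them, say $G$, receives at most $\bar T/(K-1)\le2\bar T/K$ pulls in expectation.

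The test builds $G$ from its input and simulates the other groups. It accepts if the algorithm returns another group after at most $8\bar T/K$ pulls from $G$. Under $u$, this has probability at least $\frac12-\frac14$, by Markov's inequality. Under $u'$, only $G$ satisfies (2), so the probability is at most $\delta$. This proves the claim.

**Choice of types.** Put $b=v$ and $a=v-g$. If $v=r_+$, let type 1 be low and take $(u,u')=(b,a)$. Otherwise, let type 1 be high and take $(u,u')=(a,b)$. With $n=N$ and $z=1$, there are exactly $r_+$ low arms under $u$, and $r_--1$ under $u'$.

In both cases $a+b\le N$. Our assumption on $\epsilon$ gives $a+1=\min\{r_-,N+1-r_+\}\ge\epsilon N$. Since $g<2\epsilon N+2$, we obtain $g\le2a+3$. Consequently,
$$b\le3(a+1),\qquad b\le\tfrac34(N+1).\tag{6}$$

**The second term of (3).** The reduction and Lemma 3(1) give
$$\kappa\bar T\ge cKr_+L/g.\tag{7}$$

Next, use the input as group 1, and give every other arm mean $\frac12$. Accept if the algorithm returns group 1 within $4\bar T$ pulls. Group 1 is the only valid answer when it has $r_--1$ low arms, and it is invalid when it has $r_+$. We thus have a test whose shrinking type is high, and Lemma 3(1) gives $\kappa\bar T\ge c(N+1-r_-)L/g$.

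Since $r_++(N+1-r_-)\ge N$, this and (7) yield the second term of (3).

**The first term of (3).** Let $x=v\min\{L,g\}/g^2$, so that $1/g\le x\le N$. The reduction with $z=1$, Lemma 3(2) and (6) give
$$\kappa\bar T\ge cKN(\log x-C).\tag{8}$$
For $N<n_0$, this holds trivially after increasing $C$.

Now take $z=\lceil1/x\rceil\le g$, and define
$$n=\lfloor N/z\rfloor,\qquad a'=\lfloor a/z\rfloor,\qquad b'=\lceil b/z\rceil.$$
We have $a'+1\ge(a+1)/z$, $\ b/z\le b'\le2b/z$, and $1\le b'-a'\le3g/z$. Together with (6), these give
$$b'\le6(a'+1),\qquad\frac{(b'-a')^2}{b'}\le\frac{9g^2}{zb}\le9L,\qquad b'\le\tfrac34(n+1)+1.$$

If $n\ge n_0$, the last bound is at most $\frac78n$. Since $za'\le a$ and $zb'\ge b$, the reduction applies with $(a',b')$ in place of $(a,b)$. Lemma 3(3) then gives $\kappa\bar T\ge cKn$. If $n<n_0$, the same bound follows from (7), because $r_+\ge g$.

As $n\ge N\min\{1,x\}/4$, we conclude that
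$$\kappa\bar T\ge cKN\min\{1,x\}.\tag{9}$$
Using (8) for $x$ above a large constant, and (9) otherwise, gives $\kappa\bar T\ge cKN\log(1+x)$. ∎

### C.3 Masking

Write $(m_0,m_1)=(n-u,u)$ and $(m_0',m_1')=(n-u',u')$. Fix an integer $h\ge0$, and let $D_i$ be the law of the first $h$ rewards of a type-$i$ arm.

**Lemma 4.** *Suppose that $D_i\ge\omega_iM$ for a probability law $M$ and numbers $\omega_0,\omega_1\in(0,1)$. Fix $\phi\in(0,1)$, and put $\rho_i=\omega_i(1-\phi)$. For any test with budget $t$, there is an observation $O$, which determines integers $J,R_0,R_1$, with these properties.*

1. *Under $\mathbb P_u$, we have $R_i\sim\mathrm{Bin}(m_i,1-\rho_i)$, and $J$ stochastically dominates $\mathrm{Bin}(m_0,\omega_0\phi)$.*
2. *If $J\ge t/(h+1)$, then $O$ determines the test's decision.*
3. *The likelihood ratio of $O$ under $u'$ versus $u$ is $\Lambda_0\Lambda_1$, where*
$$\Lambda_i=\rho_i^{m_i'-m_i}\binom{m_i'}{R_i}\Big/\binom{m_i}{R_i}.$$

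*Proof.* Independently *mask* each type-$i$ arm with probability $\omega_i$. Draw its first $h$ rewards from $M$ if it is masked, and from $(D_i-\omega_iM)/(1-\omega_i)$ otherwise. Generate later rewards from its type and independent uniform variables. This leaves the law of the run unchanged.

Let $Z$ consist of:

- the masked set $\mathcal M$ and the types outside it;
- the first $h$ rewards of every arm;
- the uniform variables and the test's internal randomness.

Given $Z$, the types within $\mathcal M$ are uniformly arranged.

List the masked arms in the order in which they receive an $(h+1)$-th pull, followed by the remaining masked arms in index order. Let $\sigma$ be the resulting sequence of types. Each listed arm is determined by $Z$ and the earlier entries of $\sigma$. Given $Z$, the map from arrangements to $\sigma$ is therefore a bijection, so $\sigma$ is also uniformly arranged.

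Draw $J\sim\mathrm{Bin}(|\mathcal M|,\phi)$ using fresh randomness, and set $O=(Z,J,\sigma_1,\dots,\sigma_J)$. Let $R_i$ count type $i$ among the unmasked arms and these $J$ entries.

The counts have the same law as if each masked arm were disclosed independently with probability $\phi$. This proves property 1. At most $t/(h+1)$ arms receive an $(h+1)$-th pull, which proves property 2.

For property 3, let $U$ be the number of unmasked type-1 arms. The factors in the likelihood of $O$ that depend on $u$ are
$$\frac{\binom{|\mathcal M|}{u-U}}{\binom nu}\,\omega_0^{m_0}\omega_1^{m_1}\cdot\frac{\binom{|\mathcal M|-J}{u-R_1}}{\binom{|\mathcal M|}{u-U}}\ \propto\ \prod_{i=0}^1\binom{m_i}{R_i}\omega_i^{m_i},$$
where we used $|\mathcal M|-J=n-R_0-R_1$. Since $m_0+m_1=n$, we may replace $\omega_i$ by $\rho_i$. ∎

To bound these ratios, put $H_i=m_i-R_i\sim\mathrm{Bin}(m_i,\rho_i)$ and $\lambda_i=\rho_i(m_i+1)$. By Chebyshev's inequality, the event
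$$\mathcal E=\{|H_i-\rho_im_i|\le4\sqrt{\lambda_i}\ \text{ for }i=0,1\}$$
has $\mathbb P_u$-probability at least $\frac78$.

**Lemma 5.** *Suppose that $\mathcal E$ holds, and that the shrinking type satisfies $H_i-d+1\ge\gamma\lambda_i$ for some $\gamma\in(0,1]$. Then both types satisfy $\log\Lambda_i\ge-\gamma^{-1}(2+3d^2/\lambda_i)$.*

*Proof.* Drop the subscript. For the growing and the shrinking type, respectively,
$$\Lambda=\prod_{j=1}^d\frac{\rho(m+j)}{H+j}\ge\Big(\frac\lambda{H+d}\Big)^d,\qquad\Lambda=\prod_{j=0}^{d-1}\frac{H-j}{\rho(m-j)}\ge\Big(\frac{H-d+1}\lambda\Big)^d.$$
On $\mathcal E$, both $H+d-\lambda$ and $\lambda-(H-d+1)$ are at most $4\sqrt\lambda+d$. Using $\log s\ge1-1/s$, we obtain $\log\Lambda\ge-d(4\sqrt\lambda+d)/(\gamma\lambda)$ in both cases. Finally, $4d/\sqrt\lambda\le2+2d^2/\lambda$. ∎

### C.4 Proof of Lemma 3 (Single-Group Bounds)

Let $\mathrm{kl}$ denote binary relative entropy. For fixed $p\in(\frac18,1)$, the ratio $\mathrm{kl}(p,\delta)/L$ is positive and continuous on $(0,\frac18]$, and tends to $p$ as $\delta\to0$. It is therefore bounded below by a positive constant.

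**Part 1.** Couple the two inputs by changing the type of $d$ uniformly chosen arms of the shrinking type. Each such arm is changed with probability $d/m$. Joint convexity and the chain rule bound the divergence between the two transcript laws by $\kappa td/m$. By data processing, this divergence is at least $\mathrm{kl}(\frac14,\delta)\ge cL$.

**Amplification.** Set $A=20000$. Repeat the test a constant number of times, with fresh pulls and independent uniform relabelings of the arms. Accept if at least a $\frac3{16}$ fraction of the runs accept.

For every fixed input the runs are independent, and their acceptance probability depends only on the type counts. By Chernoff's bound and $\mathrm{kl}(\frac3{16},\delta)\ge cL$, we may thus assume acceptance probabilities of at least $0.99$ under $u$ and at most $\delta^A$ under $u'$. This multiplies $t$ by a universal constant.

Define $\mathcal F=\{J\ge t/(h+1),\ \Lambda_0\Lambda_1\ge\delta^{A-1}\}$. Lemma 4 gives
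$$\delta^A\ge\mathbb P_{u'}(\text{accept})\ge\delta^{A-1}\,\mathbb P_u(\{\text{accept}\}\cap\mathcal F).$$
Hence, for every admissible choice of masking,
$$\mathbb P_u(\mathcal F)\le0.01+\delta<\tfrac12.\tag{10}$$

**Part 2.** Take $h=\lfloor100t/n\rfloor$. Under $D_0$, the positive part of $\log(D_0/D_1)$ has mean at most $h\kappa+1$. By Markov's inequality, the set $\{D_0\le e^{2h\kappa+2}D_1\}$ has $D_0$-probability at least $\frac12$. Let $M$ be $D_0$ conditioned on this set. Then Lemma 4 applies with
$$\omega_0=\tfrac12,\qquad\omega_1=\tfrac1{16}e^{-2h\kappa},\qquad\phi=\tfrac12.$$

Since $m_0\ge n/8$, the variable $J$ dominates a binomial with mean at least $n/32$. For large $n_0$, we therefore have $J\ge n/100\ge t/(h+1)$ with probability at least $0.99$. Also, both $\lambda_i$ are at least $\lambda_*:=(a+1)e^{-2h\kappa}/32$.

Suppose that $\lambda_*\ge100d^2/\min\{L,d\}$. Then $\lambda_i\ge100d$, so on $\mathcal E$,
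$$H_i-d+1\ge\lambda_i-4\sqrt{\lambda_i}-d\ge\lambda_i/2.$$
Lemma 5 gives $\log(\Lambda_0\Lambda_1)\ge-4(2+0.03L)\ge-5L$, since $L>2$. Thus $\mathbb P_u(\mathcal F)\ge\frac78-0.01$, contradicting (10). It follows that
$$\frac{200\kappa t}n\ge2h\kappa\ge\log\frac{(a+1)\min\{L,d\}}{3200\,d^2}.$$

**Part 3.** Take $\eta=10^{-3}$ and $h=\lfloor\eta^2/\kappa\rfloor$. By Pinsker's inequality, $D_0$ and $D_1$ are within total variation distance $\eta$. So Lemma 4 applies with $M\propto\min\{D_0,D_1\}$, $\omega_0=\omega_1=1-\eta$, and $\phi=\eta$.

Suppose that $\kappa t\le\eta^3n/20$. Then $t/(h+1)\le\eta n/20$, while $J$ dominates a binomial with mean at least $\eta n/9$. For large $n_0$, we have $J\ge t/(h+1)$ with probability at least $0.99$.

The hypotheses $a+1\ge b/6$ and $n-b\ge n/8$ give $\lambda_i\ge b/9$ for both types, and hence $d^2/\lambda_i\le81L$. They also give $m_i-d+1\ge m_i/8$ for the shrinking type.

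For that type, $\mathbb E_uR_i\le2\eta m_i$, so $R_i\le m_i/16$ with probability at least $0.96$. When this happens, $H_i-d+1\ge m_i/16\ge\lambda_i/32$. If $\mathcal E$ also holds, Lemma 5 yields
$$\log(\Lambda_0\Lambda_1)\ge-64(2+243L)\ge-(A-1)L.$$
Thus $\mathbb P_u(\mathcal F)\ge\frac78-0.05$, contradicting (10). Hence $\kappa t>\eta^3n/20$. ∎

## Appendix D. Proofs of the Infinite-Arm Results

### D.1 Proof of Corollary 1 (Infinite Groups)

Write $\bar\alpha=\min\{\alpha,1-\alpha\}\asymp\alpha(1-\alpha)$.

**Lower bound.** An infinite-arm algorithm solves the finite problem for every $N$: answer each request with a new copy of a uniformly random arm of the group. As $N\to\infty$, we have $g/N\to2\epsilon$ and $v/N\to\bar\alpha+\epsilon$. Thus $\Psi(L)\to(\bar\alpha+\epsilon)L/(4\epsilon^2)$, and Theorem 3 gives the claim.

**Upper bound.** Request $N=\lceil2\epsilon^{-2}\log(4K/\delta)\rceil$ arms per group. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-\delta/2$, every empirical distribution function of means is within $\epsilon/2$ of its reservoir's. On this event, any answer that is valid for the finite problem with slack $\epsilon/2$ satisfies (2).

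Apply Theorem 1 with slack $\epsilon/2$ and error $\delta/2$. For this finite problem, $g\ge\epsilon N$ and $v\le\bar\alpha N+g$. Hence
$$f(L)\le\frac{NvL}{g^2}+\frac{NL}g\le\frac{\bar\alpha L}{\epsilon^2}+\frac{2L}\epsilon\le\frac{2\bar\alpha L}{\epsilon^2}.$$
By (5), halving $\delta$ changes this bound by at most a constant factor. ∎

### D.2 Proof of Corollary 2 (Limit of the Original Two-Step Algorithm)

For small $\delta$, the size $N$ exceeds any fixed constant. Put $r=\lceil N/2\rceil$. By the central limit theorem, with probability at least $c$, the numbers $s_1,s_2$ of low arms in the two groups both lie in $[r,r+\sqrt N]$. Condition on any such pair, and let $T'$ be the conditional expected number of pulls. The low arms remain uniformly placed.

Some group $G$ is returned with conditional probability at most $\frac12$. If $G$ instead had $r-1$ low arms, it would be the subroutine's only valid answer. As in Appendix C.2, we obtain an $(N,s_G,r-1)$-test with budget $4T'$ and gap $d\le2\sqrt N$.

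Since $r/d^2\ge\frac18$, parts 1 and 2 of Lemma 3 give
$$\kappa T'\ge cNL/d,\qquad\kappa T'\ge cN(\log\min\{L,d\}-C).$$
Finally, $\log L\le\log\min\{L,d\}+L/d$. For sufficiently small $\delta$, it follows that $\kappa T'\ge cN\log L$. Averaging over $(s_1,s_2)$ and using $N\ge L/(2\epsilon^2)$ completes the proof. ∎
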